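# Social learning with finitely many types

Claude

*Autonomous unpublished manuscript*

**Summary.** Individuals with bounded private signals choose in sequence, and each has one of finitely many preference types. With two states, such a society never learns the truth. With three states it can. We give an example with two actions, three signals and thirteen types in which, from an open set of priors, beliefs converge exponentially fast to the true state. Tastes depend on the state, most types have no stake in one of the states, and the type shares are exactly balanced. A second example, with three actions and partly continuous signals, works for an open set of shares. In the other direction, suppose that signals are finite and exclude no state, and that ties are broken by fixed rankings. Then with finitely many *additive* private values learning always stops, in expected time bounded uniformly over priors.

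**Keywords and Phrases:** Social learning, Confounded learning, Informational cascades.

**JEL Classification Numbers:** C72, D82, D83.

## 1 Introduction

We ask how much diversity of tastes a society needs in order to learn from observed choices. With identical tastes and bounded signals, choices soon stop conveying information (Banerjee, 1992; Bikhchandani et al., 1992). Goeree, Palfrey and Rogers (2006), henceforth GPR, restore learning with a continuum of additive private values and a rank condition that requires at least as many actions as states. They also argue that the continuum is essential (their Lemma 9): as beliefs approach certainty, each of finitely many types should stop responding to signals. For two states this conclusion is due to Smith and Sørensen (2000), and it holds whether or not tastes are additive.

We show that from three states on, the need for a continuum depends on additivity. If tastes may interact with the state, thirteen types choosing between two actions can learn each of three states with probability one, at an exponential rate, from an open set of priors (Theorem 1). No agent is ever indifferent given her information, so the equilibrium is unique on the path of play.

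The mechanism is confounding, which Smith and Sørensen identified as an obstacle to learning. An agent with no stake in the leading state acts on the odds between the other two, however unlikely both have become. Her choice would normally move those odds until she, too, ignored her signal. Opposed types can cancel that movement and still reveal whether the leading state is true. The difficulty is that the leader may be false. The three states must then exchange roles, and they must do so after every possible history without learning ever coming to a halt.

Our second result marks the limits of this example. Suppose signals are finite and none excludes a state. Learning stops almost surely if the finitely many types are additive, if the signal matrix has rank two, or if the type shares are generic (Theorem 2). This proves and strengthens GPR's Lemma 9 for such signals. The argument they sketch makes no use of additivity and passes over types who are indifferent in the true state. Our example shows that this case needs a different proof.

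Two extensions follow. For almost every signal matrix with at least three states and three signals, and near any given prior, some population of at most 38 types learns with two actions (Theorem 3). With suitable bounded signals that have a continuous component, learning can hold for an open set of type shares and on any given compact set of interior priors (Theorem 4).

Earlier positive results use other sources of richness: a rich action space (Lee, 1993), unbounded private beliefs (Smith and Sørensen, 2000), or restrictions on who observes whom (Acemoglu et al., 2011). For many states and common preferences, Arieli and Mueller-Frank (2021) and Kartik et al. (2024) weaken unboundedness, but their conditions still call for some unbounded likelihood ratios. Chen (2026) shows that learning can depend on the prior. He also shows that bounded beliefs defeat learning from every prior when there is a single nontrivial type with a unique best action in some state. The closest precedents for Theorem 2 are this result and Proposition 1 of Bikhchandani et al. (1992). On speed, Hann-Caruthers et al. (2018) show that learning is slower than exponential in the two-state common-value model, even with unbounded signals. To our knowledge, complete learning has not previously been obtained with bounded signals, finitely many actions and types, full observation of the history, and strict incentives. The geometry of our belief process, a closed polygon with its sides prolonged, follows the bi-martingale examples of Aumann and Hart (1986).

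Sections 2 to 4 give the model and tools. Section 5 presents the example, Section 6 the impossibility result, and Section 7 the extensions. Section 8 concludes. Two longer proofs are in the Appendix.

## 2 The model

Agents $t=1,2,\dots$ each choose an action in $\{1,\dots,A\}$ after seeing all earlier actions. The state $k\in\{1,\dots,K\}$ is drawn from a common prior $P^0$. Priors are always interior, meaning that every state has positive probability.

### 2.1 Signals

Given state $k$, each agent independently receives signal $s\in\{1,\dots,S\}$ with probability $q_{sk}$. Except in Section 7.2 we maintain the following.

**Assumption 1.** *The matrix $Q=(q_{sk})$ has strictly positive entries and distinct columns.*

Positivity is stronger than GPR's notion of bounded signals, which lets a signal exclude some states.

### 2.2 Payoffs

A *population* is a finite set of types $\tau$ with shares $w_\tau>0$. Types are private, independent across agents, and independent of the state and signals. Type $\tau$ receives $u^\tau_{ak}$ from action $a$ in state $k$. She maximizes expected payoff and breaks ties by a fixed ranking of the actions, which may depend on $\tau$.

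**Definition 1.** *A population is additive if $u^\tau_{ak}=\Pi_{ak}+v^\tau_a$ for some common values $\Pi$ and private values $v^\tau$.*

Additive payoffs are those of GPR. General types are those of Smith and Sørensen (2000).

## 3 Public and private beliefs

Let $P^t$ be the public belief after $t$ actions. At public belief $P$, signal $s$ gives the private belief $p_k\propto P_kq_{sk}$. Let $T_{ka}$ be the resulting probability of action $a$ in state $k$, averaged over signals and types, and let $T_k=(T_{ka})_a$. Action $a$ changes the public belief to

$$P'_k=\frac{P_kT_{ka}}{\sum_jP_jT_{ja}}. \tag{3.1}$$

A belief is *reachable* from $P$ if it results from a finite sequence of actions that has positive probability. Because likelihood ratios are bounded, this notion does not depend on the true state, and reachable beliefs are interior.

**Definition 2.** *States $i$ and $j$ are confounded at $P$ if $T_i=T_j$. Learning stops at $P$ if all states are confounded there.*

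**Definition 3.** *Learning is exponential from $P^0$ if there are $C<\infty$ and $\gamma<1$ with $E[1-P^t_k\mid k]\le C\gamma^t$ for every state $k$ and every $t$.*

These bounds are summable, so exponential learning implies that beliefs converge almost surely to the true state.

When $K\ge3$, define the *gap* $g(P)$ as the base-2 logarithm of the ratio between the middle and the smallest of $P_1,P_2,P_3$.

**Lemma 1.** *Suppose there are $\bar g<\infty$ and $\eta>0$ such that, at every belief reachable from $P^0$:*

*(i) $g\le\bar g$;*

*(ii) $\|T_i-T_j\|\ge\eta$ for some $i,j\le3$;*

*(iii) $\|T_i-T_j\|\ge\eta$ whenever $i<j$ and $j>3$.*

*Then learning is exponential from $P^0$.*

*Proof.* By (3.1), the ex ante expectation of $(P'_1P'_2P'_3)^{1/3}$ given $P$ is

$$(P_1P_2P_3)^{1/3}\sum_a(T_{1a}T_{2a}T_{3a})^{1/3}.$$

By the inequality of arithmetic and geometric means, the sum is below one unless $T_1=T_2=T_3$. By (ii) and compactness it is at most some $\gamma<1$. For distinct $i,j\le3$, condition (i) gives

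$$P_iP_j\le\min(P_i,P_j)\le2^{\bar g}(P_1P_2P_3)^{1/3}.$$

Hence $E[P^t_iP^t_j]$ decays geometrically. For the pairs in (iii), the same argument applied to $(P_iP_j)^{1/2}$ gives the same conclusion. Finally,

$$P^0_k\,E[1-P^t_k\mid k]=\sum_{j\ne k}E[P^t_kP^t_j].\qquad\square$$

## 4 Cutpoints and windows

Fix states $i\ne j$ and a number $r>0$. Consider a type for whom action 2 pays zero, while action 1 pays $1$ in state $i$, $-r$ in state $j$, and zero otherwise. Any further actions are strictly dominated. She chooses action 1 when $p_i/p_j$ is above the cutpoint $r$. Reversing the signs of the payoffs gives a type who chooses action 1 when the odds are below $r$.

**Definition 4.** *Let $r_-<r_+$. A positive window is a pair of types with equal shares, one choosing action 1 above $r_-$ and the other below $r_+$. In a negative window, one chooses action 1 below $r_-$ and the other above $r_+$.*

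If each member has share $w$, then away from the endpoints a window contributes

$$w\pm w\,\mathbf 1\{r_-<p_i/p_j<r_+\} \tag{4.1}$$

to the probability of action 1.

## 5 Convergence

We first describe the belief process we want, and then a population that generates it. Labels of the states $1,2,3$ are read modulo 3.

Fix an interior belief $P^*$ and a number $\rho>1$. For any public or private belief $p$, define

$$z_k(p)=\log_\rho\frac{p_{k+1}/p_{k+2}}{P^*_{k+1}/P^*_{k+2}}-\mathbf 1\{k=2\},\qquad k=1,2,3.$$

For an integer $n\ge1$, *position $(k,n)$* is the point with

$$(z_k,z_{k+1},z_{k+2})=(0,\,-n,\,n-1). \tag{5.1}$$

Thus $P^*$ is at position $(1,1)$. Setting $n=0$ in (5.1) gives position $(k+1,1)$, so the three rays of positions are joined in a cycle. A belief is *$\delta$-near* a position if each coordinate differs from it by less than $\delta$.

**Lemma 2.** *Let $A=2$. Suppose that at every belief $\delta$-near any position $(k,n)$,*

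$$T_{k,1}=\frac{\rho}{1+\rho},\qquad T_{k+1,1}=T_{k+2,1}=\frac1{1+\rho}. \tag{5.2}$$

*If $P^0$ is $\delta$-near position $(1,1)$, then every reachable belief is $\delta$-near some position, and conditions (i) and (ii) of Lemma 1 hold.*

*Proof.* Under (5.2), neither action changes $P_{k+1}/P_{k+2}$. Action 1 multiplies the odds of state $k$ against each of the other two by $\rho$, and action 2 divides them by $\rho$. So $n$ rises or falls by one, and the offset from the position is unchanged. If $n$ falls to zero, the new position is $(k+1,1)$.

Near all positions $(k,n)$, the ratio $P_{k+1}/P_{k+2}$ is bounded above and away from zero, and $P_k/P_{k+1}$ is bounded away from zero. This gives (i), and (5.2) gives (ii). $\square$

Now let $K=S=3$ and $A=2$, with

$$q_{sk}=\tfrac12\ \text{ if } s=k,\qquad q_{sk}=\tfrac14\ \text{ otherwise.} \tag{5.3}$$

Put $\rho=26/25$, $\delta=0.15$ and $\ell=\log_\rho2=17.67\ldots$. Both $\ell$ and $2\ell$ are more than $2\delta$ from every integer.

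For each $k$, the population has two windows of radius $\delta$ in the coordinate $z_k$: a positive one centered at $0$ and a negative one centered at $\ell-1$. Each of these twelve types has share $4/51$. A thirteenth type, with share $3/51$, strictly prefers action 2 in every state.

**Lemma 3.** *At a public belief $\delta$-near position $(k,n)$, no type is indifferent after any signal, and (5.2) holds.*

*Proof.* Signals $j$, $j+1$ and $j+2$ add $0$, $\ell$ and $-\ell$ to $z_j$, respectively. Apart from the offsets, the private coordinates are as follows.

| Signal | $z_k$ | $z_{k+1}$ | $z_{k+2}$ |
|---|---|---|---|
| $k$ | $0$ | $-n-\ell$ | $n-1+\ell$ |
| $k+1$ | $\ell$ | $-n$ | $n-1-\ell$ |
| $k+2$ | $-\ell$ | $\ell-n$ | $n-1$ |

Each entry either equals a given window center or is more than $2\delta$ from it. Offsets smaller than $\delta$ therefore change no choice and create no tie.

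After signal $k$, the private belief lies in one positive window and no other. After signal $k+1$ it lies in none. After signal $k+2$ it lies in none if $n\ge2$, and in one window of each sign if $n=1$. By (4.1), action 1 has probability $28/51$ after signal $k$ and $24/51$ after either other signal. Averaging with (5.3) gives $26/51$ in state $k$ and $25/51$ in the other states. $\square$

**Theorem 1.** *With two actions, the signals (5.3) and any interior $P^*$, there is a population of thirteen types for which learning is exponential from every prior in a neighborhood of $P^*$. No agent is indifferent at any history that can occur.*

*Proof.* Combine Lemmas 1, 2 and 3. Condition (iii) is vacuous. $\square$

Society in effect tests one state at a time. On the ray of a false state, $n$ is a random walk that rises with probability $25/51$. Confidence in that state may become very high, but the walk returns to zero almost surely and the next state is tested. On the ray of the true state the walk rises with probability $26/51$, and each visit lasts forever with probability $1/26$.

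Two features of the example cannot be avoided by any finite population. First, each state must leave some type with more than one best action. Otherwise all types ignore their signals near certainty of that state, which is GPR's argument. Second, some priors must be excluded. If $P^0_k\propto\varepsilon^k$ with $\varepsilon$ small, every comparison of two actions is settled by the first state in which their payoffs differ, whatever the signal.

## 6 When learning must stop

In the example, choices are driven by states of vanishing probability. Martingale convergence says little about the odds among such states, so an impossibility proof must handle beliefs of very different orders of magnitude.

For a triple $f=(\tau,a,b)$ and a set of states $J$, let

$$\Delta_{f,J}(s)=\sum_{k\in J}P_kq_{sk}\,(u^\tau_{ak}-u^\tau_{bk}),\qquad M_{f,J}=\max_s|\Delta_{f,J}(s)|.$$

We call $M_{f,J}$ a *stake* of $J$. Write $\Delta_f$ when $J$ contains all states. The sign of $\Delta_f(s)$ gives type $\tau$'s preference between $a$ and $b$ after signal $s$.

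**Definition 5.** *For $R>1$, an interior belief is $R$-separated if learning does not stop there and the states can be partitioned into blocks such that (i) states in the same block are confounded, and (ii) any two nonzero stakes of different blocks differ by a factor of at least $R$.*

**Lemma 4.** *Suppose that for every $n$ there is an interior belief from which learning cannot stop within $n$ steps. Then $R$-separated beliefs exist for every $R>1$.*

*Proof.* See Appendix.

Call the shares *generic* if, for all states $i,j$ and all sets of signals $(E_\tau)_\tau$,

$$\sum_\tau w_\tau\sum_{s\in E_\tau}(q_{si}-q_{sj})=0$$

holds only when every inner sum is zero. This excludes finitely many hyperplanes of share vectors. Let $\underline w$ be the smallest share and $\underline q$ the smallest entry of $Q$.

**Lemma 5.** *Suppose that (a) the population is additive, or (b) $Q$ has rank two, or (c) the shares are generic. Then no belief is $R$-separated for $R>2SK/(\underline w\,\underline q)$.*

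*Proof.* Suppose $P$ is $R$-separated, and let $a^\tau(s)$ be type $\tau$'s choice after signal $s$. Call $f=(\tau,a,b)$ *active* if $a\ne b$ and $\tau$ chooses each of them after some signal. An active triple exists, because learning does not stop. For active $f$ the vector $\Delta_f$ is nonzero, since otherwise the lower-ranked of $a,b$ would never be chosen.

Let $M>0$ be the largest stake among active triples and blocks, attained by $f^*$ and $J$. By separation, all other blocks have active stakes of at most $M/R$. Hence

$$|\Delta_f(s)-\Delta_{f,J}(s)|\le KM/R\qquad\text{for all active } f \text{ and all } s. \tag{6.1}$$

Let $\nu(s)\ge\underline q$ be the probability of signal $s$ under $P$ conditional on $J$. Define

$$V=\sum_\tau w_\tau\sum_{s,s'}\nu(s')\,\Delta_{(\tau,\,a^\tau(s),\,a^\tau(s'))}(s).$$

This is the gain from acting on one's own signal instead of an independent draw from $\nu$. By optimality, every term is nonnegative.

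Write $f^*=(\tau,a,b)$. By (6.1), $|\Delta_{f^*}(s)|\ge M/2$ for some $s$. At that signal $a^\tau(s)$ beats one of $a,b$ by at least $M/2$, and that action equals $a^\tau(s')$ for some $s'$. Thus

$$V\ge\underline w\,\underline q\,M/2. \tag{6.2}$$

Define $V_J$ in the same way with $\Delta_{f,J}$ in place of $\Delta_f$. By (6.1), $|V-V_J|\le SKM/R$. With (6.2) and the bound on $R$, this gives $V_J>0$.

Now let $T^\tau_{ka}$ be the probability that type $\tau$ chooses $a$ in state $k$, and let $\bar T^\tau_a$ be its average over $k\in J$ with weights proportional to $P_k$. Then

$$V_J=\sum_\tau w_\tau\sum_{k\in J}P_k\sum_au^\tau_{ak}\,(T^\tau_{ka}-\bar T^\tau_a).$$

In each of the three cases this is zero, a contradiction.

(a) The terms in $v^\tau_a$ vanish on summing over $k$. The terms in $\Pi_{ak}$ vanish on summing over $\tau$, because the states in $J$ are confounded.

(b) The columns of $Q$ are distinct points on a line, and $T_k$ is linear in column $k$. If two states were confounded, all would be. So $J$ is a single state and $T^\tau_{ka}=\bar T^\tau_a$.

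(c) Genericity turns $T_{ia}=T_{ja}$ into $T^\tau_{ia}=T^\tau_{ja}$ for every $\tau$. Again $T^\tau_{ka}=\bar T^\tau_a$ on $J$. $\square$

**Theorem 2.** *Let Assumption 1 hold and let the population be finite, with ties broken by fixed rankings. Suppose that the population is additive, or $Q$ has rank two, or the shares are generic. Then there are $C<\infty$ and $\gamma<1$ such that, for every prior and every true state,*

$$\operatorname{Prob}(\text{learning has not stopped by time } t)\le C\gamma^t.$$

*In particular, beliefs almost surely come to rest at an interior point.*

*Proof.* By Lemmas 4 and 5, there is an $n$ such that learning can stop within $n$ steps from every interior belief. Any action that can occur has probability at least $\underline w\,\underline q$ in every state. So, whatever the history, learning stops within the next $n$ steps with probability at least $(\underline w\,\underline q)^n$. $\square$

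## 7 Extensions

### 7.1 General signal matrices

If $K=2$ or $S=2$, then $Q$ has rank two and no finite population learns. For almost every $Q$ this is the only obstacle.

**Theorem 3.** *Let $K\ge3$, $S\ge3$ and $A=2$. For every $Q$ in an open set of full measure and every interior $P^*$, there is a population of at most 38 types for which learning is exponential from every prior in a neighborhood of $P^*$. No agent is indifferent at any history that can occur.*

*Proof.* We impose three conditions on $Q$.

1. For each $k\le3$, the $S$ ratios $q_{s,k+1}/q_{s,k+2}$ are distinct.
2. The submatrix with $s,k\le3$ is invertible. For each $k\le 3$ there is then a unique vector $c^k\in\mathbb R^S$, supported on the first three signals, such that $m^k_j=\sum_sq_{sj}c^k_s$ equals $1$ for $j=k$ and $-1$ for the other two $j\le3$.
3. For each $k\le3$, $m^k_i\ne m^k_j$ whenever $i<j$ and $j>3$.

These conditions are open, and the first two clearly hold almost everywhere. So does the third: $c^k$ is not constant, so for $j>3$ the number $m^k_j$ is a nonconstant affine function of column $j$.

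For small $\varepsilon>0$ put

$$\rho=\frac{1+2\varepsilon}{1-2\varepsilon},\qquad \ell_{ks}=\log_\rho\frac{q_{s,k+1}}{q_{s,k+2}}.$$

Excluding countably many $\varepsilon$, no difference $\ell_{ks}-\ell_{ks'}$ with $s\ne s'$ is an integer. Choose $\delta>0$ so that all these differences are more than $2\delta$ from every integer.

A window of *height* $h$ has the sign of $h$ and gives each member share $|h|$. For each $j\le3$ and $s\le3$, place two windows of radius $\delta$ in the coordinate $z_j$. One has height $\varepsilon c^j_s$ and center $\ell_{js}$. The other has height $-\varepsilon c^{j+1}_s$ and center $\ell_{js}-1$. This uses at most 36 types, with total share below one when $\varepsilon$ is small. Split the remainder equally between a type who always prefers action 1 and a type who always prefers action 2. By (4.1), the probability of action 1 is $\frac12$ plus the heights of the windows containing the private belief.

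Take a public belief $\delta$-near position $(k,n)$ and any signal $s$. By the choice of $\delta$, no private coordinate lies on a window endpoint or in a window built for another signal. Coordinate $j$ therefore contributes $\varepsilon c^j_s$ if its value in (5.1) is $0$, contributes $-\varepsilon c^{j+1}_s$ if that value is $-1$, and contributes nothing otherwise.

Coordinate $k$ always contributes $\varepsilon c^k_s$. The other two contribute only when $n=1$, and then their contributions $-\varepsilon c^{k+2}_s$ and $\varepsilon c^{k+2}_s$ cancel. Hence $T_{j,1}=\frac12+\varepsilon m^k_j$ for every state $j$. This gives (5.2) and condition (iii), so Lemmas 1 and 2 apply. $\square$

### 7.2 An open set of type shares

With finitely many signals, Theorem 2 forces the shares to be exactly balanced. A continuous component in the signals removes that requirement. As in Smith and Sørensen (2000), a small change in shares then moves a confounding belief without destroying it.

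Let $K=A=3$. A signal is a pair $(k,r)$ with $r\in[-1,1]$, and it is $2^r$ times as likely in state $k$ as in either other state. Specifically, for $\kappa\ge0$ let $\mu$ be the measure with mass $1$ at $r=1$, mass $2$ at $r=-1$, and density $\kappa$ on $(-1,0)$. In state $j$,

$$\operatorname{Prob}(k,dr\mid j)=Z^{-1}\,2^{\,r\mathbf 1\{j=k\}}\mu(dr),\qquad Z=\int(2+2^r)\,\mu(dr). \tag{7.1}$$

All likelihood ratios lie in $[\frac12,2]$. Call a type *matching* if action $k$ is her unique best action in state $k$, for every $k$.

**Theorem 4.** *Fix a compact set of interior priors and $\varepsilon>0$. For the signals (7.1) with $\kappa>0$ small enough, there are finitely many types and a nonempty open set of share vectors for which learning is exponential from every prior in the compact set. At each of these share vectors, more than $1-\varepsilon$ of the population is matching.*

*Proof.* See Appendix.

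Most agents in this population simply bet on the state, with differing rewards. While two states compete for the lead well ahead of the third, every observed action raises the third relative to their geometric mean, so it cannot fall far behind. Once one state has a large lead, these agents ignore their signals. A small minority of window types then keeps testing the leader, and confounding beliefs act as barriers that the odds between the other two states cannot cross.

## 8 Conclusion

With finitely many signals, none of which excludes a state, GPR's continuum of private values cannot be replaced by a finite additive population. Once tastes may depend on the state, a few dozen types and two actions suffice near any given prior, for almost every signal matrix with at least three states and three signals. Additivity rules out confounding, and in doing so it also rules out the mechanism that keeps these populations responsive.

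Our populations are built for a given signal structure, and Theorem 4 establishes robustness to shares and priors only. We do not know the least number of types that can learn, or whether the additive case of Theorem 2 has an analogue for arbitrary bounded continuous signals.

## A Appendix

*Proof of Lemma 4.* There are finitely many maps from types and signals to actions, so the matrix $T$ takes finitely many values. Hence there is $\eta>0$ such that, whenever $T_i\ne T_j$, some action has $\log(T_{ia}/T_{ja})\ge\eta$. No action changes the log odds of two sets of states by more than $\beta=\max_{s,i,j}\log(q_{si}/q_{sj})$.

Call an interior belief $P$ an *$n$-witness* for a partition if, at every belief reachable from $P$ in at most $n$ steps, learning does not stop and states in the same block are confounded. Call the partition *persistent* if it has an $n$-witness for every $n$. By hypothesis, the partition into singletons is persistent.

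Fix a persistent partition with the fewest blocks. There is then an $m$ such that no partition obtained by merging two of its blocks has an $m$-witness. Below, witnesses refer to the fixed partition.

*Step 1.* Let $P$ be an $n$-witness with $n\ge m+1$, and let $J\ne J'$ be blocks. Since $P$ is not an $m$-witness for the partition that merges them, some path of at most $m$ actions leads to a belief at which $J$ and $J'$ are not confounded. Along a shortest such path their odds do not change. One more action raises $\log(P(J)/P(J'))$ by at least $\eta$. The resulting belief is an $(n-m-1)$-witness.

*Step 2.* Along such paths the odds within each block are constant, and so is each ratio $M_{f,J}/P(J)$. Zero stakes therefore stay zero. The log ratio of two nonzero stakes moves exactly as the log odds of their blocks.

List all pairs $((f,J),(f',J'))$ with $J\ne J'$ as $h=1,\dots,H$. Working backward from $h=H$, define

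$$L_h=\log R+\beta\sum_{h'>h}n_{h'},\qquad n_h=(m+1)\lceil2L_h/\eta\rceil.$$

Start from an $(n_1+\dots+n_H)$-witness and treat the pairs in order. If both stakes in pair $h$ are nonzero and their log ratio lies in $(-L_h,L_h)$, repeat Step 1 until it is at least $L_h$. This takes at most $n_h$ actions.

The later stages change that log ratio by at most $\beta\sum_{h'>h}n_{h'}$, so its absolute value ends at $\log R$ or more. The final belief is a $0$-witness, and hence is $R$-separated. $\square$

*Proof of Theorem 4.* Write $x_k=\log_2P_k$, up to a common constant, and let $e_k$ be the $k$-th unit vector. Signal $(k,r)$ gives the private belief $x+re_k$. Let $C_a(\cdot)$ be the share of agents choosing $a$ at a given private belief, and put $G(t)=\int_0^t(1-2^{-u})\,du$. From (7.1),

$$Z\,T_{ka}=\text{const}+C_a(x+e_k)-C_a(x-e_k)-\kappa\int_0^1C_a(x-te_k)\,dG(t), \tag{A.1}$$

where the first term does not depend on $k$.

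For each $x$ fix an ordering $\pi(x)=(i,j,m)$ with $x_i\ge x_j\ge x_m$. The *lead* is $h=x_i-x_j$, and the gap is $g=x_j-x_m$. One action changes each difference of coordinates, and also the gap, by at most one. Choose an integer $W\ge3$ such that $g\le W-1$ on the given set of priors, and let $N=W+2$.

*Step 1: the types.* For $k\le3$ and $n\in\{0,\dots,N\}$, *bettor* $(k,n)$ bets on one state. A correct bet pays $2^{-n}$ if it is on $k$ and $1$ if it is on another state. An incorrect bet pays zero. Ties go to the lowest-numbered state.

All pairs $(k,n)$ have equal weight. Fix $0<\theta<\min(\varepsilon,1)/2$. Within each pair, a fraction $1-\theta$ bets on state $l$ by taking action $l$, and so is matching. The remaining fraction $\theta$ bets on $l$ by taking action $l+1$.

In addition, for each pair of states and each even $n$ with $|n|\le W+1$, there is a positive window of radius $\frac12$ centered at $n$ in their base-2 log odds. Its members use actions 1 and 2, and break ties so that the window is $[n-\frac12,n+\frac12)$. In the *reference shares*, each window type has share $\omega$ and the bettors make up the rest. We will choose $\kappa$ and $\omega$ small, and then a small neighborhood of the reference shares.

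Call $x$ *inner* if some bettor bets on $i$ after signal $(i,1)$ but not after $(i,-1)$. Otherwise call it *outer*. If $h<N+1$, a bettor $(i,n)$ with $|h-n|<1$ makes $x$ inner. If $h>N+1$, then $x$ is outer. At an outer belief all bettors bet on $i$ after $(i,1)$, hence after $(i,-1)$, and hence after every signal.

*Step 2: inner beliefs.* First consider the benchmark $\kappa=\omega=0$. Let $B_l$ be the share of bettors betting on $l$, so that $C_a=(1-\theta)B_a+\theta B_{a-1}$. This linear map from bets to actions is invertible, and (A.1) applies to bets as well as actions.

At an inner belief,

$$D=B_i(x+e_i)-B_i(x-e_i)>0,\qquad B_i(x+e_j)-B_i(x-e_j)\le0.$$

Thus $T_i\ne T_j$.

Suppose also that $g>1$. Then no bettor bets on $m$ after any signal, since at least one of $i,j$ carries the full reward and remains more likely than $m$. Bets depend only on the private odds of $i$ against $j$. By (A.1), the probabilities of a bet on $i$ in states $i$, $j$ and $m$ are a common number plus $D/Z$, $-D/Z$ and $0$. Hence $T_m=(T_i+T_j)/2$.

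Moreover, up to order and sign, the entries of $T_i-T_j$ are $2D/Z$ times $1-\theta$, $1-2\theta$ and $\theta$. None is zero, so $0<T_{ia}T_{ja}<T_{ma}^2$ for every $a$. Every action therefore strictly lowers

$$\xi=\tfrac12(x_i+x_j)-x_m=g+h/2.$$

The benchmark matrix $T$ takes finitely many values. The actual matrix is close to it, uniformly in $x$, when $\kappa$, $\omega$ and the perturbation of shares are small. So there is $\eta\in(0,\frac14]$ such that, whenever these are small enough, the following hold at every inner belief:

$$\|T_i-T_j\|\ge\eta;\qquad\text{if } g>1,\text{ every action lowers } \xi \text{ by at least } 2\eta. \tag{A.2}$$

Fix such $\kappa\in(0,\frac1{12}]$ and $\omega>0$, with $\omega$ small enough that the matching share exceeds $1-\varepsilon$.

*Step 3: outer beliefs with $g\le W+\frac14$.* Here the private log odds of $i$ against either other state are at least $N$, which is beyond every window. Only the windows for the pair $\{j,m\}$ respond to signals. For any shares, $T$ therefore depends only on $\pi$ and $g$, and action 3 has the same probability in all states. Actions 1 and 2 each have probability at least $\omega/2$, provided each window share is between $\omega/2$ and $2\omega$.

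At the reference shares, $C_1$ is a constant plus $\omega\varphi$, evaluated at the private log odds of $j$ against $m$. On the relevant range $\varphi$ alternates between one and zero on unit intervals centered at the integers. Since $\varphi(g+1)=\varphi(g-1)$, the two middle terms of (A.1) cancel.

Write $g=n+y$, where $n$ is the center of the unit interval containing $g$. Then (A.1) gives, with a common sign determined by the parity of $n$,

$$T_{j,1}-T_{i,1}=\pm\frac{\omega\kappa}Z\big[G(1)-G(\tfrac12+y)\big],\qquad T_{m,1}-T_{i,1}=\pm\frac{\omega\kappa}Z\big[G(1)-G(\tfrac12-y)\big].$$

One of the brackets is at least $G(1)-G(\frac12)$. So condition (ii) of Lemma 1 holds uniformly at these beliefs, and it continues to hold for nearby shares.

Let $F_\pi(g)=T_{j,1}-T_{m,1}$. At the reference shares, $|F_\pi|\le\omega\kappa/2$, and $F_\pi$ has opposite signs at $W-\eta$ and $W+\eta$. For nearby shares the signs persist and $|F_\pi|\le\omega\kappa$.

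For $g\in(W-\frac12,W+\frac14]$, the middle terms of (A.1) are constant in $g$. Each of the integrals for $j$ and $m$ spans one cutpoint, where $C_1$ jumps by at most $2\omega$. Since $G'\le\frac12$ and $Z\ge9$, the function $F_\pi$ is Lipschitz on this interval with constant at most $\omega\kappa$. It therefore has a zero $W_\pi$ with $|W_\pi-W|\le\eta$.

The lower bound $\omega/2$ implies that an action changes $x_j-x_m$ by at most $3|F_\pi(g)|/\omega$. If $g\le W-\frac12$, this is at most $3\kappa\le\frac14$. If $W-\frac12<g\le W_\pi$, it is at most $3\kappa(W_\pi-g)$. In both cases, with primes denoting the next belief,

$$g\le W_\pi\quad\text{implies}\quad x'_j-x'_m\le W_\pi. \tag{A.3}$$

*Step 4: the gap stays bounded.* Define

$$\Psi(x)=\min\{g,\ \xi-(N+1)/2\}.$$

The minimum equals the second entry at inner beliefs and the first at outer beliefs. We claim that $\Psi(x)\le W_{\pi(x)}$ at every reachable belief. This holds at the prior. Suppose it holds at $x$, and let $x'$ be the next belief.

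- If $g\le1$, then $\Psi(x')\le g'\le2<W_{\pi(x')}$.
- If $g>1$ and $x$ is inner, then $m$ remains last. By (A.2) and the symmetry of $\xi$ in $i$ and $j$, we have $\Psi(x')\le\Psi(x)-2\eta\le W-\eta\le W_{\pi(x')}$.
- If $g>1$ and $x$ is outer, the ordering is unchanged, and (A.3) gives $\Psi(x')\le g'\le W_{\pi(x')}$.

This proves the claim. It follows that $g\le W+\frac14+(N+1)/2$ at all reachable beliefs, which is condition (i) of Lemma 1. It also follows that $g\le W+\frac14$ at reachable outer beliefs. Condition (ii) then holds by (A.2) at inner beliefs and by Step 3 at outer ones. The proof of Lemma 1 does not use finiteness of the signal set, so learning is exponential. $\square$
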